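# A short proof of second order converse duality for multiobjective programming with cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Tang, Yan and Yang (2016) proved converse duality theorems for four second order duals of a multiobjective program with cone constraints. In those theorems the weights are not normalized, certain nonsingularity, definiteness and independence conditions are assumed, and primal efficiency requires generalized convexity. We prove all four by one short argument, which uses neither Fritz John conditions nor third derivatives and removes two assumptions from the second theorem. The argument applies to stationary points of the duals, and not only to efficient solutions.

**Keywords** multiobjective programming, cone constraints, second order duality, converse duality

**MSC(2010)** 90C26, 90C29, 90C30, 90C46

## 1 Introduction

A converse duality theorem recovers a solution of a mathematical program from a solution of its dual. Early results of this kind are due to Hanson [6], Huard [7] and Mangasarian [8]. Craven and Mond [5] derived converse duality by applying the Fritz John conditions to the dual, and this became the usual method. Yang et al. [12], for example, used it for a second order dual.

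For scalar programs with cone constraints, Yang et al. [13] studied converse duality for the four first order models of Chandra and Abha [4]; see also the corrections in [3]. Second order versions of these models were introduced in [14], and their converse duality was considered by Ahmad and Agarwal [2]. Tang, Yan and Yang [11] extended the second order models to several objectives. The results that they single out as most important are the four converse duality theorems [11, Theorems 3.11, 3.13, 3.15 and 3.17]. A related higher order Wolfe dual was treated more recently by Sethi et al. [10].

The only proofs of these four theorems that we know are the original ones. For each model, they scalarize the dual, write down a Fritz John system containing third derivatives, and exclude degenerate multipliers in turn. This occupies formulas (3.10)–(3.77) of [11].

Here we compare a dual solution $(u,y,\lambda,p)$ directly with nearby feasible points. Rescaling $(y,\lambda)$ shows that the dual objective equals $f(u)$. At most one further variation gives $p=0$. If $u$ violated a primal constraint, increasing the corresponding multiplier would then let us improve every dual objective. Apart from calculus and linear algebra, we use only the separation of a point from a closed convex cone.

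Several ingredients are old. Splitting the Lagrangian between the objective and a constraint is the idea of the general Mond–Weir and mixed type duals [1, 9]. Solving the dual constraint locally by means of a nonsingular Hessian is in the spirit of [6, 7], and feasible ascent directions are a standard tool. Our weak duality argument is that of [11], written once for all four models. The contribution of this paper is the proof in Subsection 3.2.

## 2 Preliminaries

Let $f:\mathbb R^n\to\mathbb R^k$ and $g:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, and let $C_1\subseteq\mathbb R^n$ and $C_2\subseteq\mathbb R^m$ be closed convex cones. Write $C^*=\{a: a^Tx\le0\text{ for all }x\in C\}$. By the separation theorem, if $u\notin C_1$, then $a^Tu>0$ for some $a\in C_1^*$. We put $e=(1,\dots,1)^T\in\mathbb R^k$ and read strict inequalities between vectors componentwise. A matrix is *definite* if it is positive or negative definite.

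The primal problem is
$$
\text{(MOP)}\qquad \min\ f(x)\quad\text{s.t.}\quad x\in S:=\{x\in C_1: g(x)\in C_2^*\}.
$$
A feasible point of a vector program is *efficient* if no feasible point is at least as good in every objective and better in one.

**Definition 2.1** (See [14]). For all $x,u\in\mathbb R^n$, let $F_{x,u}:\mathbb R^n\to\mathbb R$ be sublinear. A twice differentiable function $h$ is *second order $F$-pseudoconvex* at $u$ if, for all $x$ and $p$,
$$
F_{x,u}(\nabla h(u)+\nabla^2h(u)p)\ge0\ \Rightarrow\ h(x)\ge h(u)-\tfrac12p^T\nabla^2h(u)p.
$$
It is *second order $F$-quasiconvex* at $u$ if, for all $x$ and $p$,
$$
h(x)\le h(u)-\tfrac12p^T\nabla^2h(u)p\ \Rightarrow\ F_{x,u}(\nabla h(u)+\nabla^2h(u)p)\le0.
$$

For $z=(u,y,\lambda,p)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^k\times\mathbb R^n$, put $L=\lambda^Tf+y^Tg$ and
$$
A=\nabla^2(\lambda^Tf)(u),\quad B=\nabla^2(y^Tg)(u),\quad H=A+B,\quad v=v(z)=-\nabla L(u)-Hp.
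$$
The four models correspond to the four ways of distributing the terms $y^Tg(x)$ and $v^Tx$ between two functions $\Phi=\Phi_{y,v}$ and $\Psi=\Psi_{y,v}$:

| $j$ | $\Phi_{y,v}(x)$ | $\Psi_{y,v}(x)$ |
|---|---|---|
| 1 | $y^Tg(x)+v^Tx$ | $0$ |
| 2 | $0$ | $y^Tg(x)+v^Tx$ |
| 3 | $v^Tx$ | $y^Tg(x)$ |
| 4 | $y^Tg(x)$ | $v^Tx$ |

Both functions are linear in $(y,v)$. Their gradients and Hessians are taken in $x$, with $(y,v)$ fixed. Set
$$
\varphi(z)=\Phi(u)-\tfrac12p^T\nabla^2(\lambda^Tf+\Phi)(u)p,\qquad
\psi(z)=\Psi(u)-\tfrac12p^T\nabla^2\Psi(u)p.
$$
The $j$-th dual is
$$
(\mathrm D_j)\qquad \max\ f(u)+\varphi(z)e\quad\text{s.t.}\quad v(z)\in C_1^*,\quad y\in C_2,\quad \lambda>0,\quad \psi(z)\ge0.
$$
This is the model $(\mathrm{ND}')_j$ of [11] without the normalization $\lambda^Te=1$. That constraint is expressly omitted from the converse duality theorems of [11]; see the beginning of Subsection 3.3 there, and Remark 3.6 below.

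**Definition 2.2.** An *ascent arc* at a feasible point $z$ of $(\mathrm D_j)$ is a family of feasible points $z_t=z+O(t)$, $0\le t<\varepsilon$, along which every component of the objective has a positive right derivative at $t=0$. The point $z$ is *stationary* if it has no ascent arc.

Every efficient solution is stationary. Moreover, if $z$ is stationary and $z_t$, $|t|<\varepsilon$, is a differentiable curve of feasible points with $z_0=z$ and with $u$ fixed, then
$$
\frac{d}{dt}\varphi(z_t)\Big|_{t=0}=0, \tag{2.1}
$$
since otherwise $z_t$ or $z_{-t}$ would be an ascent arc.

## 3 Main results

### 3.1 Weak duality

The assumptions of the weak duality theorems [11, Theorems 3.1, 3.3, 3.5 and 3.7] at a point $z$ read as follows.

**(W)** There is a sublinear $F$ such that $\lambda^Tf+\Phi$ is second order $F$-pseudoconvex at $u$. If $j=2$ or $3$, then $\Psi$ is second order $F$-quasiconvex at $u$. If $j=4$, then $F_{x,u}(a)+a^Tu\le0$ for all $a\in C_1^*$ and $x\in S$.

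**Theorem 3.1** (Weak duality). *If $z$ is feasible for $(\mathrm D_j)$ and satisfies* (W), *then $\lambda^Tf(x)\ge\lambda^Tf(u)+\varphi(z)$ for all $x\in S$.*

*Proof.* Feasibility gives $\Phi(x)\le0$ and $\Psi(x)\le0\le\psi(z)$. The vector $w=\nabla\Psi(u)+\nabla^2\Psi(u)p$ satisfies $F_{x,u}(w)\le0$. Indeed, $w=0$ if $j=1$; quasiconvexity applies if $j=2$ or $3$; and $F_{x,u}(w)=F_{x,u}(v)\le-v^Tu\le0$ if $j=4$. By sublinearity, $F_{x,u}(-w)\ge0$.

For $h=\lambda^Tf+\Phi$, the definition of $v$ gives $\nabla h(u)+\nabla^2h(u)p=-w$. Pseudoconvexity now yields
$$
\lambda^Tf(x)\ge h(x)\ge h(u)-\tfrac12p^T\nabla^2h(u)p=\lambda^Tf(u)+\varphi(z).\qquad\square
$$

### 3.2 Converse duality

For the model $(\mathrm D_j)$ we impose the following condition $(\mathrm H_j)$ at the point $z$.

**(H₁)** $H$ is nonsingular, and $p^T\nabla(\lambda^Tf)(u)+\frac12p^TAp=0$ implies $p=0$.

**(H₂)** $H$ is nonsingular, $A$ is definite, and $\nabla f_1(u),\dots,\nabla f_k(u)$ are linearly independent.

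**(H₃)** (H₂) holds, $\nabla L(u)=0$ and $\nabla(y^Tg)(u)\ne0$. Either $B$ is positive definite and $y^Tg(u)\le0$, or $B$ is negative definite and $y^Tg(u)\ge0$.

**(H₄)** The vectors $\nabla f_1(u),\dots,\nabla f_k(u),\nabla(y^Tg)(u)$ are linearly independent. Either $H$ is positive definite and $p^T\nabla L(u)\ge0$, or $H$ is negative definite and $p^T\nabla L(u)\le0$.

In every case $H$ is nonsingular.

**Theorem 3.2** (Converse duality). *Let $j\in\{1,2,3,4\}$. Let $z=(u,y,\lambda,p)$ be an efficient solution, or merely a stationary point, of $(\mathrm D_j)$, and suppose that $(\mathrm H_j)$ holds. Then $p=0$, $u$ is feasible for* (MOP), *and the objective values at $u$ and $z$ are equal. If* (W) *also holds at $z$, then $u$ is an efficient solution of* (MOP).

*Proof.* **Step 1: $\varphi(z)=0$.** Multiplying $(y,\lambda)$ by $1+t>0$ multiplies $v$, $\varphi$ and $\psi$ by $1+t$, and so preserves feasibility. By (2.1), $\varphi(z)=0$. Thus the dual objective value is $f(u)$.

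**Step 2: $p=0$.** In this step $u$ and $y$ are fixed and $|t|$ is small.

*Case $j=1$.* Replace $\lambda$ by $(1+t)\lambda$, and $p$ by the solution $p_t$ of
$$
(H+tA)p_t=Hp-t\nabla(\lambda^Tf)(u).
$$
This leaves $v$ unchanged, so the new point is feasible. Differentiating at $t=0$ gives $H\dot p=-Ap-\nabla(\lambda^Tf)(u)$. The only term of $\varphi$ that varies is $-\frac12p_t^T(H+tA)p_t$, so (2.1) reads
$$
0=-p^TH\dot p-\tfrac12p^TAp=p^T\nabla(\lambda^Tf)(u)+\tfrac12p^TAp.
$$
By (H₁), $p=0$.

*Case $j=2$.* Step 1 says that $p^TAp=0$, and $A$ is definite.

*Case $j=3$.* Suppose that $p\ne0$. By the sign condition in (H₃), $\psi(z)=y^Tg(u)-\frac12p^TBp$ is nonzero, hence positive. Since $\nabla L(u)=0$, replacing $p$ by $(1+t)p$ multiplies $v$ by $1+t$. Feasibility is therefore preserved, and (2.1) gives $v^Tu=p^TAp$. Step 1 gives $v^Tu=\frac12p^TAp$. Hence $p^TAp=0$, contradicting the definiteness of $A$.

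*Case $j=4$.* Replacing $p$ by $p-tH^{-1}v$ multiplies $v$ and $\psi=v^Tu$ by $1+t$, and so preserves feasibility. Since $\varphi=y^Tg(u)-\frac12p^THp$, (2.1) gives
$$
0=p^Tv=-p^T\nabla L(u)-p^THp.
$$
The sign condition in (H₄) forces $p=0$.

**Step 3: $u\in S$.** Suppose not. Then there are $b\in C_2$ and $a\in C_1^*$, one of them zero, with $b^Tg(u)+a^Tu>0$. Consequently, one of the numbers
$$
r=\Phi_{b,a}(u),\qquad s=\Psi_{b,a}(u)
$$
is zero and the other is positive. Scaling $(b,a)$ makes the positive one as large as we wish.

For $d\in\mathbb R^n$ and small $t\ge0$, put $u_t=u+td$, $y_t=y+tb$, $L_t=\lambda^Tf+y_t^Tg$ and
$$
p_t=-[\nabla^2L_t(u_t)]^{-1}\big(\nabla L_t(u_t)+v+ta\big),\qquad z_t=(u_t,y_t,\lambda,p_t). \tag{3.1}
$$
Then $y_t\in C_2$ and $v(z_t)=v+ta\in C_1^*$. The inverse in (3.1) exists and is bounded for small $t$, and $\nabla L(u)+v=0$ by Step 2. Hence $p_t=O(t)$, and the terms quadratic in $p_t$ are $O(t^2)$. For $i=1,\dots,k$, it follows that
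$$
f_i(u_t)+\varphi(z_t)=f_i(u)+\varphi(z)+t\big[d^T\nabla(f_i+\Phi)(u)+r\big]+O(t^2), \tag{3.2}
$$
$$
\psi(z_t)=\psi(z)+t\big[d^T\nabla\Psi(u)+s\big]+O(t^2). \tag{3.3}
$$

If $s>0$, then $r=0$ and $j\ne1$. Here $\nabla\Phi(u)$ equals $0$ for $j=2$, equals $v=-\nabla L(u)=0$ for $j=3$, and equals $\nabla(y^Tg)(u)$ for $j=4$. So the vectors $\nabla(f_i+\Phi)(u)$ are linearly independent by $(\mathrm H_j)$. Choose $d$ to make all the brackets in (3.2) positive. Then take $s$ so large that the bracket in (3.3) is positive.

If $r>0$, then $s=0$ and $j\ne2$. For $j=1$ or $4$, choose $d=0$, which gives $\psi(z_t)=\psi(z)+ts=\psi(z)$ exactly. For $j=3$, choose $d=\nabla\Psi(u)=\nabla(y^Tg)(u)\neq0$, which makes the bracket in (3.3) positive. Then take $r$ so large that all the brackets in (3.2) are positive.

In both cases $\psi(z_t)\ge0$ for small $t$ and $z_t$ is an ascent arc, a contradiction.

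**Step 4: efficiency.** Under (W), Theorem 3.1 and Step 1 show that $u$ minimizes $\lambda^Tf$ on $S$. Since $\lambda>0$, $u$ is efficient. $\square$

**Remark 3.3.** Conditions (H₁), (H₃) and (H₄) are exactly the assumptions of Theorems 3.11, 3.15 and 3.17 of [11]. Condition (H₂) consists of assumptions (ii), (iv) and (v) of Theorem 3.13 there. Thus Theorem 3.2 contains all four results. It also shows that assumptions (i) and (iii) of that theorem, namely $\nabla L(u)=0$ and a sign condition on $B$ and $y^Tg(u)$, can be omitted.

The remaining remarks concern the scope of the theorem and are not used in its proof.

**Remark 3.4.** There is a reason to include stationary points. For $j=2,3,4$, no globally efficient solution $z$ of the unnormalized problem $(\mathrm D_j)$ satisfies $(\mathrm H_j)$.

Indeed, suppose that one does. By linear independence, there are points $u'$ arbitrarily near $u$ with $f(u')>f(u)$. Put $y'=0$ if $j=2$ or $3$, and $y'=y$ if $j=4$. For $u'$ near $u$, the Hessian of $\lambda^Tf+y'^Tg$ at $u'$ is nonsingular, so some $z'=(u',y',\lambda,p')$ has $v(z')=0$. Then $\psi(z')=0$, and $(u',\varepsilon y',\varepsilon\lambda,p')$ is feasible for every $\varepsilon>0$. Its value $f(u')+\varepsilon\varphi(z')e$ exceeds the value $f(u)$ of $z$ for small $\varepsilon$, a contradiction.

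Read literally, the last three theorems of [11] therefore hold vacuously. The proof of Theorem 3.2 makes no use of this, and for stationary points all four cases do occur, as the next remark shows.

**Remark 3.5.** Let $u\in S$ satisfy the Kuhn–Tucker conditions
$$
\lambda>0,\quad \lambda^Te=1,\quad y\in C_2,\quad v=-\nabla L(u)\in C_1^*,\quad y^Tg(u)=v^Tu=0.
$$
Then $z=(u,y,\lambda,0)$ is feasible for every $(\mathrm D_j)$, with value $f(u)$. It is also stationary. Indeed, feasible points $z_t=z+O(t)$ have $v_t:=v(z_t)=v+O(t)$ and $\psi(z_t)\ge0$, so
$$
\begin{aligned}
\lambda^T[f(u_t)+\varphi(z_t)e]&\le\lambda^Tf(u_t)+y_t^Tg(u_t)+v_t^Tu_t+O(t^2)\\
&=\lambda^Tf(u)+y_t^Tg(u)+v_t^Tu+O(t^2)\le\lambda^Tf(u)+O(t^2).
\end{aligned}
$$
For example, take $C_1=\mathbb R\times\mathbb R_+$, $C_2=\mathbb R_+$,
$$
f(x)=\tfrac12\|x\|^2+x_1+cx_2,\qquad g(x)=\tfrac12\|x\|^2-x_1,
$$
and $u=p=0$, $y=\lambda=1$. For $c=0$, this is a stationary point satisfying (H₁), (H₂) and (H₃). For $c=1$, it is a stationary point satisfying (H₁), (H₂) and (H₄), with $\nabla L(u)\ne0$.

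**Remark 3.6.** Suppose that the constraint $\lambda^Te=1$ is restored.

(i) The case $j=1$ becomes false. Take $n=m=k=1$, $f(x)=x^2/2$, $g=0$ and $C_1=C_2=\mathbb R_+$. With $\lambda=1$, the dual objective is $-\frac12(u+p)^2$, so $z=(-1,0,1,1)$ is optimal. Condition (H₁) holds because $H=1$ and $pf'(u)+\frac12p^2\ne0$, but $u\notin C_1$.

(ii) The case $j=4$ remains true. There Steps 2 and 3 keep $\lambda$ fixed and do not use Step 1, so they give $p=0$ and $u\in S$. In particular, $\varphi(z)=y^Tg(u)\le0$. The arc (3.1) with $b=-y$ and $a=d=0$ is feasible, so (3.2) gives $y^Tg(u)\ge0$. Hence $\varphi(z)=0$, and Step 4 applies.

We make no claim about the normalized models for $j=2,3$.

## 4 Conclusion

The four converse duality theorems of [11] follow from rescaling the multipliers, at most one further variation giving $p=0$, and the single arc (3.1). The proof needs only two continuous derivatives, and it uses generalized convexity only at the given dual point. Under the conditions $(\mathrm H_j)$, it applies to all stationary points of the unnormalized duals, with two fewer assumptions than [11] for the second model.
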